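# Area and Waists of the Signal Manifold in Weak-Noise Modulation–Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter vector of fixed dimension $d$ is modulated onto a power-limited signal and estimated at the output of a Gaussian channel. The criterion is the worst-case weighted $L_q$ error cost outside an outage event of vanishing probability. We ask how much accuracy a signal manifold of given area can provide, and whether a continuous modulator can divide this accuracy among the components at will.

For white noise and Lipschitz modulators, we prove a converse that depends on the modulator only through its area. It is attained within a factor $1+o(1)$ when the area grows at an exponential rate that is below capacity and gives every component a positive rate.

For colored noise whose normalized water-filling rates converge, we find the exact error cost exponent of continuous modulators. The usual sum-rate constraint is replaced by $d$ constraints: for every $k<d$, the $d-k$ least accurate components must fit into the capacity left after the $k$ best eigenmodes are deleted. For $d\ge2$, both the area bound and the additional constraints disappear if the worst case is replaced by an average.

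## 1. Introduction

A parameter $\mathbf u\in[0,1]^d$ is to be conveyed over the channel
$$\mathbf Y=f_n(\mathbf u)+\mathbf Z,\qquad \|f_n(\mathbf u)\|^2\le nP, \tag{1}$$
where $\mathbf Z$ is Gaussian noise. The designer chooses both the modulator $f_n$ and the estimator. In the classical picture [1], [2, Chap. 8], the modulator stretches the parameter set and folds it into the signal space. Stretching reduces the small errors, while tight folding causes large, anomalous ones.

Köken, Gündüz and Tuncel [3] separated the two effects by conditioning the error on the absence of an outage. For $d=1$, Merhav [4] bounded this weak-noise error in terms of the length of the signal curve. In [5], he turned to vector parameters and reported that he could not obtain a corresponding bound in terms of the area of the signal manifold. He found the optimal exponent on the white channel by scanning the parameter set along lines instead. His conclusion was that the components share a single resource, the channel capacity. The modulator that attains this exponent is a quantizer followed by a channel code, so its image is a finite set.

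This leads to the following question. *Suppose that the modulator does trace an unbroken manifold. How much accuracy does its area buy, and can that accuracy still be shared freely among the components?*

We answer both parts. On the white channel, area is the right resource, down to the multiplicative constant. For example, the best total mean square error with area $S$ is $(1+o(1))\,d\sigma^2S^{-2/d}$ when $S$ grows at a positive exponential rate below capacity.

On a colored channel, the shape of the manifold matters too. There may be room for a long, narrow ribbon but not for a square of the same area. We determine exactly which allocations of accuracy are possible. The obstructions are the *waists* of the manifold, that is, large slices on which the best channel modes carry no information.

Both converses are topological, and in both the least favorable parameter values depend on the modulator. We show that averaging over a prior fixed in advance cannot give either of them.

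Several earlier works are close to ours. Shannon [1] already related the threshold effect to topology. Floor and Ramstad [6] express the weak-noise distortion through the metric tensor of the manifold, by linearizing the maximum likelihood estimator. Our bound needs no linearization and covers every estimator. Limits of continuous encodings are also studied without noise in [7] and with bounded deterministic noise in [8].

The proofs borrow the following ideas. The area converse follows the pattern of Besicovitch's inequality [9], with averaged quantiles of the estimator in place of distance functions. The converse for colored noise uses Gromov's waist theorem [10], transferred to the cube as in Klartag [11]. The resulting conditions have the form known for expanding embeddings of rectangles, which are constructed by folding [12], [13]. Finally, our way of joining codewords into a curve is a relative of robust Gray codes [14], [15].

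Section 2 gives the formulation. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes.

## 2. Notation, Problem Formulation and Assumptions

### 2.1 Notation

Vectors are in bold face and logarithms are natural. We write $[x]_+=\max\{x,0\}$, and $b_n\doteq b_n'$ means $\frac1n\ln(b_n/b_n')\to0$. The variable $V$ is standard normal, with density $\varphi$ and distribution function $\Phi$. For $q\ge1$ and $0<\delta<1/2$, let
$$z_\delta=\Phi^{-1}(1-\delta),\qquad \mu_{q,\delta}=\mathbf E\{|V|^q;\ |V|\le z_\delta\},\qquad \mu_q=\mathbf E|V|^q .$$
The area of a Lipschitz map $f$ on $[0,1]^d$, with Jacobian matrix $J_f$, is
$$S(f)=\int_{[0,1]^d}\sqrt{\det (J_f^TJ_f)}\;\mathrm d\mathbf u .$$

### 2.2 Problem Formulation and Assumptions

The vectors in (1) have dimension $N_n\le n$. The noise has mean zero and a nonsingular covariance matrix $\Sigma_n$. Usually $N_n=n$ is the block length. We also allow a fixed number of parallel channels, in which case $n$ measures the signal-to-noise ratios on a logarithmic scale. The *white channel* has $N_n=n$ and $\Sigma_n=\sigma^2I$.

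As in [5], a system consists of a modulator, a measurable estimator $\hat{\mathbf U}=g_n(\mathbf Y)\in[0,1]^d$, and outage sets $\mathcal O_n(\mathbf u)$ of noise vectors. Its outage probability and weak-noise cost are
$$\delta_n=\sup_{\mathbf u}\Pr\{\mathbf Z\in\mathcal O_n(\mathbf u)\},\qquad
D_n=\sup_{\mathbf u}\mathbf E\Big\{\sum_{i=1}^dW_i|\hat U_i-u_i|^q\,\Big|\,\mathbf Z\notin\mathcal O_n(\mathbf u)\Big\}. \tag{2}$$
Here $W_i=e^{-na_i}$, and $d$, $q\ge1$ and $a_1\le\dots\le a_d$ are fixed. Let $\bar a$ be the mean of the $a_i$, and let $\bar W=e^{-n\bar a}$.

Let $E$ be the supremum of $\liminf_n(-\frac1n\ln D_n)$ over sequences of systems with $\delta_n\to0$. Let $E_{\rm c}$ be the same supremum for continuous modulators. We do not assume the disjointness condition of [5, Definition 1(b)].

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Sigma_n$. Water-filling gives mode $j$ the energy $P_j=[\theta-\lambda_j]_+$, where $\sum_jP_j=nP$. Put $I_j=\frac12\ln(1+P_j/\lambda_j)$, with $I_j=0$ for $j>N_n$. All these quantities depend on $n$.

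**Assumption A.** The limits $C=\lim_n\frac1n\sum_jI_j$ and $c_j=\lim_n I_j/n$, for $j\ge1$, exist and are finite.

Thus $C$ is the capacity, and
$$C_k=C-c_1-\dots-c_k$$
is the capacity without the $k$ best modes. Write $C_\infty=\lim_kC_k\ge0$. On the white channel, $C_k=C=\frac12\ln(1+P/\sigma^2)$ for every $k$.

**Definition 1.** A nonnegative vector $(R_1,\dots,R_d)$ is *achievable* if, for every $\epsilon>0$, there are continuous modulators obeying the power constraint, and estimators, such that
$$\sup_{\mathbf u}\Pr\big\{|\hat U_i-u_i|>e^{-n(R_i-\epsilon)}\text{ for some }i\big\}\to0 .$$

We use this definition for vectors of any fixed length. Achievability is preserved under limits, under permuting, lowering or deleting coordinates, and under appending zeros.

## 3. Main Results

**Theorem 1 (area).** *Consider the white channel and Lipschitz modulators.*

*(a) For every $n$, every $0<\delta<1/2$ and every system with $\delta_n\le\delta$,*
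$$\frac{S(f_n)}{\sigma^d}\left(\frac{D_n}{d\,\mu_{q,\delta}\bar W}\right)^{d/q}\ \ge\ \prod_{i=1}^d\left[1-4z_\delta\Big(\frac{D_n}{\mu_{q,\delta}W_i}\Big)^{1/q}\right]_+ . \tag{3}$$

*(b) Let $S_n\doteq e^{nA}$, where $A<C$ and $A/d+(\bar a-a_i)/q>0$ for all $i$. Put*
$$D_n^*=d\,\mu_q\bar W\sigma^qS_n^{-q/d}. \tag{4}$$
*Every sequence of systems with $S(f_n)\le S_n$ and $\delta_n\to0$ has $D_n\ge(1-o(1))D_n^*$. Some such sequence has $D_n\le(1+o(1))D_n^*$.*

**Theorem 2 (shape).** *Under Assumption A, a vector with $R_1\ge\dots\ge R_d\ge0$ is achievable if and only if*
$$R_{k+1}+\dots+R_d\le C_k,\qquad k=0,1,\dots,d-1. \tag{5}$$
*Consequently,*
$$E_{\rm c}=\min_{0\le k<l\le d}\ \frac{qC_k+a_{k+1}+\dots+a_l}{l-k}. \tag{6}$$
*If continuity is not required, the same statements hold with $k=0$ only, and with $E$ in place of $E_{\rm c}$.*

The proofs are in Section 4. We first discuss some consequences.

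**The role of the area.** Inequality (3) is a bound of the kind sought in [5]. Its proof does not use the power constraint. The quantity (4) is the cost of linear modulation onto a flat box of volume $S_n$ with optimal proportions. Theorem 1 therefore says that no curved manifold of the same area does asymptotically better. It also says that, below capacity, the box can be folded to meet the power constraint at no asymptotic loss.

**When continuity is free.** If $\lambda_1\ge e^{-o(n)}$, then all the $c_j$ vanish and $E_{\rm c}=E$. In particular, continuous modulators attain the white-channel exponent of [5].

**When it is not.** For $a_1=\dots=a_d=0$,
$$E=\frac{qC}{d},\qquad E_{\rm c}=q\min_{0\le k<d}\frac{C_k}{d-k}.$$
Take three parameters and four parallel channels with $(c_1,\dots,c_4)=(10,1,1,1)$. A digital system gives each parameter the rate $13/3$. A continuous one gives only $3/2$. The active constraint is $k=1$, which comes from two-dimensional slices of the cube. Improving the best channel further does not help.

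The loss also occurs at a fixed signal-to-noise ratio. Let $Z_t=\Xi_t+b\,\Xi_{t-1}$ for $1\le t\le n$, where $|b|>1$, $\Xi_0=0$, and the other $\Xi_t$ are i.i.d. Gaussian. The filter matrix is $I+bB$, where $B$ is the shift. All but one of its singular values lie in $[|b|-1,|b|+1]$, and its inverse has norm $\doteq|b|^n$. Hence $c_1=\ln|b|$ and $c_2=0$. By Szegő's theorem, $C_1$ is the ordinary water-filling capacity for the noise spectrum. With equal weights, continuity lowers the exponent exactly when $(d-1)\ln|b|>C_1$.

**Why the worst case is essential.** Let $d\ge2$, and replace the supremum defining $D_n$ by an average over any given prior. Then Lipschitz modulators of *zero area* attain every exponent below $E$.

To see this, take a quantize-and-code system with such an exponent. Join its codewords by a polygonal path $h$, with $h(m)$ equal to the $m$th codeword. Choose compact subsets of the quantization cells with total prior probability at least $1-e^{-n^2}$. These sets are at positive distances from one another, so some real Lipschitz function $s$ equals the cell index on each of them. The modulator $h\circ s$ obeys the power constraint. Its image lies on a polygonal path, so its area is zero. Outside the compact sets, declare no outage. These parameter values add at most $e^{-n^2}\sum_iW_i$ to the average cost, which proves the claim.

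This includes priors on finite grids. It explains why averaging over a fixed grid, as in [5], does not produce an area bound.

## 4. Proofs of Theorems 1 and 2

We first deduce (6) from (5). Given an achievable vector, declare the event in Definition 1 to be the outage. This gives $E_{\rm c}\ge\min_i(a_i+qR_i)$. Conversely, if $E'<E_{\rm c}$, Markov's inequality shows that the rates $R_i=[E'-a_i]_+/q$ are achievable. Hence $E_{\rm c}$ is the largest $E'$ such that
$$\sum_{i>k}[E'-a_i]_+\le qC_k\qquad\text{for all }k<d.$$
The left side equals $\max_{k\le l\le d}\sum_{i=k+1}^l(E'-a_i)$, and (6) follows. The same argument applies to $E$.

### 4.1 Achievability

We use the coding theorem in the following form. Let $\mathcal G_n$ be sets of modes, and let $0<r<\liminf_n\frac1n\sum_{j\in\mathcal G_n}I_j$. Then there are codes on these modes with at least $e^{nr}$ codewords, each of energy at most $\sum_{j\in\mathcal G_n}P_j$, and with vanishing maximal error probability.

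This follows from Feinstein's lemma with an input constraint [16], using independent inputs $\mathcal N(0,(1-\epsilon)P_j)$. The information density has mean at least $(1-\epsilon)\sum_{j\in\mathcal G_n} I_j$ and variance at most $n$. The energy constraint holds with probability at least $\epsilon$, by Markov's inequality.

Without continuity, quantization and coding therefore attain every vector with $\sum_iR_i\le C$. To obtain continuity, we first turn codes into a curve.

**Lemma 1.** *Fix $K\ge3$, and suppose that each of $K$ disjoint sets of modes carries such a code of rate $r$. Let $M\le e^{nR}$, where $R<(K-2)r$. Then there is a Lipschitz curve $\mathbf x(t)$, $0\le t\le M$, within the combined energy budget and of speed $O(\sqrt n)$, and an estimator such that $\sup_t\Pr\{|\hat t-t|\ge1\}\to0$.*

*Proof.* For large $n$, choose distinct odd primes $p_1,\dots,p_K$ in $[e^{nr}/4,e^{nr}/2]$. On the $j$th set of modes, send the codeword with index
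$$\lfloor t+j/K\rfloor \bmod 2p_j .$$
During the interval of length $1/(2K)$ before each jump of this index, move linearly to the next codeword instead. The energy constraint is preserved by convexity, and the speed is $O(\sqrt n)$.

At any $t$, at most one of the $K$ signals is moving. So, with probability tending to one uniformly in $t$, at least $K-1$ indices are decoded correctly. The receiver outputs any $\hat t\in[0,M]$ that matches at least $K-1$ decoded indices.

For at least $K-2$ values of $j$, the integer
$$m_j=\lfloor t+j/K\rfloor-\lfloor\hat t+j/K\rfloor$$
is then divisible by $2p_j$. These $m_j$ are even, and each differs from $t-\hat t$ by less than one, so they are equal. Their common value is divisible by a product of $K-2$ of the primes, which exceeds $M+1$ for large $n$. It is therefore zero, and $|\hat t-t|<1$. ∎

**Achievability in Theorem 1(b).** Put
$$L_i=S_n^{1/d}(W_i/\bar W)^{1/q}\doteq e^{nR_i},\qquad R_i=\frac Ad+\frac{\bar a-a_i}{q}>0 .$$
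Then $\prod_iL_i=S_n$ and $\sum_iR_i=A<C$. Give component $i$ a fraction of the channel uses larger than $R_i/C$, leaving a positive fraction unused.

Fix $i$, and set $\varrho=n^{1/3}$ and $\tau=n^{-1/4}$. Define $M$ by
$$\Lambda:=\frac{2\pi\varrho M}{\tau}=\frac{L_i}{1+n^{-1/24}} .$$
Send $t=Mu_i$ by Lemma 1, with $K$ sufficiently large. On four unused coordinates, also send two points on circles of radius $\varrho$, with phases $2\pi t/10$ and $2\pi t/\tau$. Their energy is $o(n)$.

The second circle contributes length $\Lambda$. Everything else contributes $O(M\sqrt n)=O(n^{-1/12}\Lambda)$. So the whole curve has length at most $L_i$ for large $n$. The $d$ curves occupy orthogonal subspaces, and hence $S(f_n)\le\prod_iL_i=S_n$.

Declare an outage if an estimator from Lemma 1 fails, or if the noise on a circle coordinate exceeds $\ln n$ in magnitude. Then $\delta_n\to0$. Outside the outage, Lemma 1 resolves the phase ambiguity of the first circle. That circle gives $t$ within $O(\ln n/\varrho)=o(\tau)$, which resolves the ambiguity of the second circle.

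The phase error on the second circle is at most $|Z'|/(\varrho-2\ln n)$, where $Z'\sim\mathcal N(0,\sigma^2)$ is the tangential noise. Thus $|\hat U_i-u_i|\le(1+o(1))|Z'|/L_i$, uniformly in $\mathbf u$, and
$$D_n\le(1+o(1))\sum_iW_i\mu_q\sigma^qL_i^{-q}=(1+o(1))D_n^* .\qquad∎$$

For Theorem 2, we need to move rate between components. The next lemma makes two rates more unequal, by rolling a ribbon into a flattened spiral.

**Lemma 2.** *Let $0\le\alpha<\alpha'\le\beta'<\beta$ with $\alpha+\beta=\alpha'+\beta'$. If a vector containing the coordinates $\alpha',\beta'$ is achievable, it remains achievable when they are replaced by $\alpha,\beta$.*

*Proof.* Fix $0<\epsilon<\alpha'/2$, and put
$$w=7e^{n[\alpha-2\epsilon]_+},\quad h_1=7e^{n(\alpha'-2\epsilon)},\quad h_2=7e^{n(\beta'-2\epsilon)},\quad \ell=\frac{h_1h_2}{w}.$$
Then $7\le w\le h_1\le h_2$ and $\ell\ge7e^{n(\beta-4\epsilon)}$.

Let $\Omega$ be the convex planar set of points within distance one of the segment $\{0\}\times[0,h_2]$. Its perimeter is $\Pi=2h_2+2\pi$. Let $\Gamma(y)$ be a periodic arc-length parametrization of its boundary, and let $\nu(y)$ be the outward unit normal. Define the continuous map
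$$\Psi(x,y)=\Gamma(y)+\Big(x+\frac{2wy}{\Pi}\Big)\nu(y),\qquad (x,y)\in[0,w]\times[0,\ell].$$
The coefficient of $\nu$ lies in $[0,2h_1]$. Hence the image lies in the rectangle $[-3h_1,3h_1]\times[-3h_2,4h_2]$.

We claim that
$$\|\Psi(x,y)-\Psi(x',y')\|\le1\quad\Longrightarrow\quad |x-x'|\le6\ \text{ and }\ |y-y'|\le5. \tag{7}$$
The point of $\Omega$ nearest to $\Psi(x,y)$ is $\Gamma(y)$, at distance $x+2wy/\Pi$. Both the projection onto a convex set and the distance to it are 1-Lipschitz.

The projection gives $\|\Gamma(y)-\Gamma(y')\|\le1$. Two such boundary points cannot lie on opposite straight sides, and they are joined by an arc of length at most $\pi+1$. So $y-y'=j\Pi+\eta$, with $j$ an integer and $|\eta|\le5$. The distance function then gives
$$|x-x'+2wj|\le1+10w/\Pi\le6 .$$
Since $|x-x'|\le w$ and $w\ge7$, this forces $j=0$. This proves (7).

Given two parameters $u,v\in[0,1]$, rescale the rectangle to the unit square and feed the two coordinates of $\Psi(wu,\ell v)$ to the given system. With probability tending to one, the receiver recovers this point with error $O(e^{-n\epsilon})<1/2$. It outputs the lexicographically first pair $(\hat u,\hat v)$ whose image is within $1/2$ of the recovered point. By (7),
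$$|\hat u-u|\le 6/w\le e^{-n(\alpha-2\epsilon)},\qquad |\hat v-v|\le5/\ell\le e^{-n(\beta-4\epsilon)} .$$
The other components are unaffected, and $\epsilon$ is arbitrary. ∎

**Achievability in Theorem 2.** We first show that, for every $J$, the following vector of length $2J$ is achievable:
$$\mathbf c^{(J)}=(c_1,\dots,c_J,\ C_\infty/J,\dots,C_\infty/J).$$
For $j\le J$, sending $\sqrt{P_j}\,u_j$ on mode $j$ achieves the rate $c_j$. If $C_\infty=0$, nothing more is needed.

Otherwise, fix $K\ge3$ and $m\ge J$, and deal the modes $j>m$ cyclically into $JK$ sets. The $I_j$ are nonincreasing, so their sums over these sets differ by at most $I_{m+1}$. Each set therefore supports every code rate below $C_\infty/(JK)-c_{m+1}$. Lemma 1 now gives $J$ further components, each of any rate below
$$(K-2)\Big(\frac{C_\infty}{JK}-c_{m+1}\Big).$$
Since $\sum_jc_j\le C$, we have $c_m\to0$. Letting $m\to\infty$ and then $K\to\infty$ proves that $\mathbf c^{(J)}$ is achievable.

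Write $t_k(\mathbf r)$ for the sum of the coordinates of $\mathbf r$ after its $k$ largest ones are deleted. For fixed $k$,
$$t_k(\mathbf c^{(J)})\ge C_\infty+\sum_{j=k+1}^Jc_j-\frac{kC_\infty}{J}\ \longrightarrow\ C_k\qquad(J\to\infty).$$

Let $\mathbf R$ satisfy (5). Let $\mathbf r$ have coordinates $[R_i-\epsilon]_+$, padded with zeros to length $2J$. Then $t_k(\mathbf r)\le[C_k-\epsilon]_+$ for $k<d$, and $t_k(\mathbf r)=0$ for $k\ge d$. For large $J$, it follows that $t_k(\mathbf r)\le t_k(\mathbf c^{(J)})$ for all $k$.

Raise the largest coordinate of $\mathbf r$ until the two vectors have equal sums. This does not change $t_k(\mathbf r)$ for $k\ge1$, so $\mathbf r$ now majorizes $\mathbf c^{(J)}$. By the Hardy–Littlewood–Pólya lemma [17, Lemma 2.B.1], $\mathbf c^{(J)}$ is obtained from $\mathbf r$, up to permutations, by finitely many steps that bring two coordinates closer while preserving their sum. Lemma 2 reverses each step. Hence $\mathbf r$ is achievable. Lowering the raised coordinate and letting $\epsilon\to0$ shows that $\mathbf R$ is achievable. ∎

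### 4.2 Converse

**Converse in Theorem 1.** We suppress $n$ and write $\mu=\mu_{q,\delta}$. We construct a map $T$ from the signal space to the parameter space that nearly inverts $f$ and has small derivatives on the signal manifold.

*Step 1: averaged quantiles.* Let
$$G_i(\mathbf x,z)=\inf\big\{t:\ \Pr\{g_i(\mathbf x+\mathbf Z)\le t\}\ge\Phi(z)\big\}\in[0,1],$$
where $g_i$ is the $i$th component of the estimator. Put $h=\|\mathbf x-\mathbf x'\|/\sigma$. By the Neyman–Pearson lemma, a set with probability at least $\Phi(z+h)$ under input $\mathbf x$ has probability at least $\Phi(z)$ under input $\mathbf x'$. Applying this in both directions gives
$$G_i(\mathbf x,z-h)\le G_i(\mathbf x',z)\le G_i(\mathbf x,z+h). \tag{8}$$

Define
$$\psi(z)=\frac1\mu\int_{|z|}^{z_\delta}t^{q-1}\varphi(t)\,\mathrm dt\quad\text{for }|z|\le z_\delta,$$
and $\psi(z)=0$ otherwise. This function is Lipschitz, and it integrates to one by Fubini's theorem. Set
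$$T_i(\mathbf x)=\int G_i(\mathbf x,z)\psi(z)\,\mathrm dz .$$
By (8), the difference $T_i(\mathbf x')-T_i(\mathbf x)$ lies between the two numbers
$$\int G_i(\mathbf x,z)[\psi(z\pm h)-\psi(z)]\,\mathrm dz .$$
Thus $T_i$ is Lipschitz. By dominated convergence,
$$\limsup_{\mathbf x'\to\mathbf x}\frac{|T_i(\mathbf x')-T_i(\mathbf x)|}{\|\mathbf x'-\mathbf x\|}\le\frac1\sigma\left|\int G_i(\mathbf x,z)\psi'(z)\,\mathrm dz\right| . \tag{9}$$

*Step 2: bounds on the manifold.* Fix $\mathbf u$. Let $e_i(\mathbf u)$ be the conditional $q$th absolute moment of the $i$th error given no outage, so that $\sum_iW_ie_i(\mathbf u)\le D$. Put $\kappa(z)=G_i(f(\mathbf u),z)-u_i$. This function is nondecreasing, and $\kappa(V)$ has the law of $\hat U_i-u_i$.

If the set $\{|\kappa|>s\}$ meets $[-z_\delta,z_\delta]$, it contains one of the two tails outside this interval. Each tail has probability $\delta$. Hence
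$$\Pr\{|\kappa(V)|>s,\ |V|\le z_\delta\}\le\big[\Pr\{|\hat U_i-u_i|>s\}-\delta\big]_+\le\Pr\{|\hat U_i-u_i|>s,\ \text{no outage}\}.$$
Integrating against $qs^{q-1}\mathrm ds$ gives $\mathbf E\{|\kappa(V)|^q;\,|V|\le z_\delta\}\le e_i(\mathbf u)$. By Hölder's inequality,
$$\frac1\mu\,\mathbf E\big\{|\kappa(V)|\,|V|^{q-1};\ |V|\le z_\delta\big\}\le\Big(\frac{e_i(\mathbf u)}{\mu}\Big)^{1/q}=:s_i(\mathbf u). \tag{10}$$

Since $\int\psi'=0$, we may replace $G_i$ by $\kappa$ in (9). Also, $|\psi'(z)|=|z|^{q-1}\varphi(z)/\mu$ for almost every $|z|<z_\delta$. So at $\mathbf x=f(\mathbf u)$, the right side of (9) is at most $s_i(\mathbf u)/\sigma$.

Monotonicity gives $|\int_{-t}^t\kappa|\le2t\,(|\kappa(t)|+|\kappa(-t)|)$. Together with (10), this yields
$$|T_i(f(\mathbf u))-u_i|=\frac1\mu\left|\int_0^{z_\delta}t^{q-1}\varphi(t)\int_{-t}^t\kappa(z)\,\mathrm dz\,\mathrm dt\right|\le2z_\delta s_i(\mathbf u)\le b_i, \tag{11}$$
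where $b_i=2z_\delta(D/(\mu W_i))^{1/q}$.

*Step 3: covering a box.* Let $F=T\circ f$. We may assume that all $b_i<1/2$, since otherwise (3) is trivial. Take any $\mathbf v\in\prod_i[b_i,1-b_i]$. By (11), the continuous map $\mathbf u\mapsto\mathbf v+\mathbf u-F(\mathbf u)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $F(\mathbf u)=\mathbf v$. The area formula for Lipschitz maps now gives
$$\prod_i(1-2b_i)\le\int_{[0,1]^d}|\det J_F|\,\mathrm d\mathbf u . \tag{12}$$

*Step 4: comparing Jacobians.* Both $f$ and $F$ are differentiable at almost every $\mathbf u$. At such a point, Step 2 shows that
$$|\nabla F_i\cdot\boldsymbol\xi|\le\frac{s_i(\mathbf u)}{\sigma}\|J_f\boldsymbol\xi\|\qquad\text{for all }\boldsymbol\xi\in\mathbb R^d.$$
Hence the $i$th row of $J_F$ equals $\mathbf w_i^T(J_f^TJ_f)^{1/2}$ for some $\mathbf w_i$ with $\|\mathbf w_i\|\le s_i(\mathbf u)/\sigma$. Hadamard's inequality and the arithmetic–geometric mean inequality give
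$$|\det J_F|\le\sqrt{\det(J_f^TJ_f)}\ \prod_i\frac{s_i(\mathbf u)}{\sigma}\le\sqrt{\det(J_f^TJ_f)}\ \frac1{\sigma^d}\Big(\frac{D}{d\mu\bar W}\Big)^{d/q}.$$
Substituting this in (12) proves (3).

For part (b), it suffices to consider those $n$ with $D_n\le D_n^*$. For them, $D_n/W_i\le d\mu_q(\sigma/L_i)^q\to0$. So for every fixed $\delta$, the right side of (3) tends to one. Therefore $\liminf_nD_n/D_n^*\ge\mu_{q,\delta}/\mu_q$. Letting $\delta\to0$ completes the proof. ∎

**Converse in Theorem 2.** We use the following result, in which $\gamma_k$ is the standard Gaussian measure on $\mathbb R^k$.

> **Gromov's waist theorem** ([10]; see also [11]). Let $1\le k\le d$, and let $H:\mathbb R^d\to\mathbb R^k$ be continuous. Then there is a point $\mathbf y$ such that, for every $t>0$,
> $$\gamma_d\{\mathbf x:\ \operatorname{dist}(\mathbf x,H^{-1}(\mathbf y))\le t\}\ge\gamma_k\{\mathbf x:\ \|\mathbf x\|\le t\}.$$

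Let $R_1\ge\dots\ge R_d$ be achievable, and fix $k<d$ and $\epsilon>0$. Put $\Delta_i=e^{-n[R_i-\epsilon]_+}$. There are continuous systems for which $|\hat U_i-u_i|\le\Delta_i$ for all $i$, with probability tending to one uniformly in $\mathbf u$.

Let $\pi$ be the projection onto the $k$ best modes, padded with zeros if $k>N_n$. Applying $\Phi$ to each coordinate gives a 1-Lipschitz map that carries $\gamma_d$ to the uniform measure on the cube. Apply the waist theorem to the composition of this map with $\pi\circ f_n$. We obtain a set $\mathcal F\subset[0,1]^d$ on which $\pi\circ f_n$ is constant, and such that
$$\operatorname{Vol}\{\mathbf u:\ \operatorname{dist}(\mathbf u,\mathcal F)\le t\}\ge\omega\,t^k,\qquad 0<t\le1. \tag{13}$$
Here $\omega>0$ depends only on $k$. For $k=0$, take $\mathcal F$ to be the whole cube. That case does not use continuity.

Set $t=\Delta_{k+1}$ and $\Delta_i'=\max\{\Delta_i,t\}$. Thus $\Delta_i'=t$ for $i\le k$, and $\Delta_i'=\Delta_i$ for $i>k$. Choose a maximal family of $M$ points of $\mathcal F$ such that the closed boxes around them, with half-sides $\Delta_i'$, are disjoint. By maximality, the boxes with half-sides $3\Delta_i'$ cover the set in (13). Comparing volumes gives
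$$M\ge\omega\,6^{-d}\prod_{i>k}\Delta_i^{-1}. \tag{14}$$

The signals of these $M$ points form a channel code with vanishing error probability: the decoder selects the box containing $\hat{\mathbf U}$. All its codewords agree on the $k$ best modes. The noise on those modes is independent of the remaining noise, so their outputs are useless for decoding.

Let $P_j'$ be the average energy of this code on mode $j$. By concavity and the water-filling conditions,
$$\frac12\ln\Big(1+\frac{P_j'}{\lambda_j}\Big)\le I_j+\frac{P_j'-P_j}{2\theta}.$$
Moreover, $\sum_{j>k}(P_j'-P_j)\le\sum_{j\le k}P_j\le k\theta$. Fano's inequality therefore gives
$$(1-o(1))\ln M\le\sum_{j>k}I_j+\frac k2+\ln2 .$$
Combining this with (14) and letting $n\to\infty$ yields $\sum_{i>k}[R_i-\epsilon]_+\le C_k$. Since $\epsilon$ is arbitrary, (5) follows. ∎

## 5. Summary and Outlook

For a fixed number of parameters and the worst-case criterion, we have described what a signal manifold can achieve. On the white channel, in the range of Theorem 1(b), the area determines the optimal weak-noise cost within a factor $1+o(1)$. On Gaussian channels satisfying Assumption A, continuous modulators obey one constraint for each codimension $k<d$, and these constraints are also sufficient.

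Three questions remain open here. We have not found the best constant for a fixed positive outage probability, where (3) still applies but need not be tight. We have also not found it when the area grows at the rate of capacity. Finally, it would be interesting to know whether feedback relaxes the constraints with $k\ge1$.
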